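\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.2cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sL}{\mathscr{L}}
\newcommand{\KL}{K\L{}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\textbf{A Short Convergence Proof for Preconditioned Primal-Dual Gradient Methods in Nonconvex Optimization}}
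\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we first give a short, self-contained proof of the global convergence theorem of Guo, Wang and Xiao for their preconditioned primal-dual gradient method. The proof rests on one identity for the dual subgradient. It uses the Kurdyka-\L{}ojasiewicz property of the Lagrange function at a single point, and it covers every stepsize below $1/(2L)$, a bound which is sharp. Secondly, we examine the stochastic counterpart of the theorem. A semialgebraic example shows that it is false as stated. We prove almost sure convergence under a two-sided \L{}ojasiewicz inequality and a stepsize bound depending on the exponent. The example shows that this dependence is necessary.
\end{abstract}

\section{Introduction}
This paper is concerned with the composite problem
\begin{equation}\label{eq:p}
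\min_{x\in\X}\ f(x)+h(Ax).
\end{equation}
Here $A:\X\to\Y$ is a linear map between Euclidean spaces, $f$ is smooth, $h$ takes values in $(-\infty,+\infty]$, and neither function has to be convex. Guo, Wang and Xiao \cite{GWX} introduced for \eqref{eq:p} a preconditioned primal-dual gradient method (PPDG), modeled on that of Chambolle and Pock \cite{CP}. Their global convergence theorem \cite[Theorem 2.9]{GWX} says that, under a Kurdyka-\L{}ojasiewicz (\KL) assumption, bounded iterates have finite length and converge to a critical point of the Lagrange function. Our main purpose is to prove this theorem more simply.

Finite length arguments go back to \L{}ojasiewicz, and were adapted to descent algorithms by Absil et al.\ \cite{AMA} and Attouch et al.\ \cite{AB,ABS}. Our use of concavity, and the induction that keeps the iterates near a cluster point, come from these works. Ochs et al.\ \cite{OCBP} added a squared step to the objective to restore monotonicity, and Li and Pong \cite{LP} showed that such a term preserves \KL{} exponents in $[1/2,1)$. Recently, Zhang \cite{Zhang} obtained a general principle for descent relations with memory, which needs the \KL{} property of the original function only. We get the same effect here from a two-case comparison.

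The proof in \cite{GWX} bounds the dual step by the current and the \emph{next} primal step. This leads to a Lyapunov function of four variables with a negative look-ahead term and a tuning parameter. Its analysis takes four lemmas, a theorem on the cluster set, and the uniformized \KL{} lemma of Bolte et al.\ \cite{BST}. We observe that the monotonicity of $\partial h^*$ bounds the dual step by the current and the \emph{previous} primal step. The look-ahead term and the tuning then disappear, and no auxiliary function has to be differentiated.

We next turn to finite sums $f=\frac1N\sum_{i=1}^Nf_i$. For the variant SPPDG, which uses variance reduced gradient estimators, almost sure convergence is asserted in \cite[Theorem 3.12]{GWX}. The argument relies on a \KL{} inequality for expectations from Driggs et al.\ \cite[Lemma 4.5]{DTLDS}. Zhang \cite{Zhang} disproved that inequality, using a process which nevertheless has finite length, and established convergence when the limiting value is deterministic. Fest et al.\ \cite{FRC} allowed finitely many limiting values, approached from above. Dereich and Kassing \cite{DK} treated stochastic gradient descent one critical level at a time, an idea that we also use.

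\medskip\noindent\textbf{Contributions.} Our results are the following.
\begin{itemize}
\item We prove \cite[Theorem 2.9]{GWX} in full, under weaker hypotheses and for a larger, sharp range of stepsizes. The whole argument is Lemma \ref{lem:step} and the proof of Theorem \ref{th:main}. It quotes only the descent lemma and basic facts on convex functions.
\item We show that both conclusions of \cite[Theorem 3.12]{GWX} can fail under its hypotheses (Proposition \ref{prop:counter}). We then prove a corrected version that allows a random limiting value (Theorem \ref{th:sto}).
\end{itemize}

\noindent\textbf{Organization.} Section \ref{sec:det} treats PPDG and can be read alone. Section \ref{sec:sto} treats SPPDG.

\medskip\noindent\textbf{Notation.} We identify $\Y$ with its dual and write $A^T$ for the adjoint of $A$. The conjugate $h^*$ of $h$ is convex and lower semicontinuous. When it is proper, its subdifferential $\partial h^*$ is monotone and has a closed graph.

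\section{PPDG for composite optimization}\label{sec:det}
In this section, we recall the method, estimate one iteration, and deduce global convergence and rates.

\subsection{The algorithm and its assumptions}
As in \cite{GWX}, the Lagrange function and its subdifferential at $z=(x,y)$ are
\[
\cL(z):=f(x)+\langle y,Ax\rangle-h^*(y),\qquad
\partial\cL(z):=\{\nabla f(x)+A^Ty\}\times\big(Ax-\partial h^*(y)\big),
\]
and $z$ is \emph{critical} if $0\in\partial\cL(z)$. Given $z^0$ and a stepsize $\alpha>0$, define $z^k=(x^k,y^k)$ by
\begin{subequations}\label{eq:alg}
\begin{align}
x^{k+1}&=x^k-\alpha(G^k+A^Ty^k),\label{eq:x}\\
y^{k+1}&=\argmin_{y\in\Y}\Big\{h^*(y)-\langle y,A(2x^{k+1}-x^k)\rangle+\frac{\alpha}{2}\|A^T(y-y^k)\|^2\Big\}.\label{eq:y}
\end{align}
\end{subequations}
The choice $G^k=\nabla f(x^k)$ gives PPDG with the preconditioner $\alpha AA^T$, which is the one analyzed in \cite{GWX}.

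\begin{assumption}\label{ass}
The gradient $\nabla f$ is $L$-Lipschitz, $A$ is surjective, and $h^*$ is proper.
\end{assumption}

\subsection{A one-step estimate}
We allow arbitrary vectors $G^k$ here, so that the estimate can be reused in Section \ref{sec:sto}. Put
\[
s_k:=\|x^{k+1}-x^k\|,\qquad p^k:=\alpha(G^k-G^{k-1}),\qquad \xi_k:=\|G^k-\nabla f(x^k)\|.
\]

\begin{lemma}\label{lem:step}
Under Assumption \ref{ass}, there is $\gamma>0$, depending only on $\alpha$ and $A$, such that for $k\ge1$,
\begin{gather}
\|z^{k+1}-z^k\|+\dist(0,\partial\cL(z^k))\le\gamma(s_k+\|p^k\|+\xi_k),\label{eq:size}\\
\cL(z^{k+1})-\cL(z^k)\le-\Big(\frac1\alpha-\frac L2\Big)s_k^2+\xi_ks_k+\frac1\alpha\|p^k\|\,(s_k+\|p^k\|).\label{eq:value}
\end{gather}
\end{lemma}
\begin{proof}
Write the optimality condition for $y^k$, and then subtract two consecutive instances of \eqref{eq:x}. This gives the key identity
\begin{equation}\label{eq:g}
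\partial h^*(y^k)\ni g^k:=A\big(2x^k-x^{k-1}-\alpha A^T(y^k-y^{k-1})\big)=A(x^{k+1}+p^k).
\end{equation}
Let $d:=x^{k+1}-x^k$ and $q:=\alpha A^T(y^{k+1}-y^k)$. The first expression for $g^{k+1}$ and the second for $g^k$ yield $g^{k+1}-g^k=A(d-p^k-q)$. Monotonicity of $\partial h^*$ therefore reads $\langle q,d-p^k-q\rangle\ge0$, so
\[
\|q\|\le s_k+\|p^k\|.
\]
Now \eqref{eq:size} follows, because $A^T$ is injective and $\big(\nabla f(x^k)-G^k-d/\alpha,\,-A(d+p^k)\big)\in\partial\cL(z^k)$. The descent lemma in $x$ and the subgradient inequality in $y$ give
\begin{align*}
\cL(x^{k+1},y^k)-\cL(x^k,y^k)&\le\langle\nabla f(x^k)-G^k-d/\alpha,\,d\rangle+\tfrac L2s_k^2,\\
\cL(x^{k+1},y^{k+1})-\cL(x^{k+1},y^k)&\le\langle y^{k+1}-y^k,\,Ax^{k+1}-g^k\rangle=-\langle q,p^k\rangle/\alpha.
\end{align*}
Their sum implies \eqref{eq:value}.
\end{proof}

\subsection{Global convergence and rates}
\begin{definition}\label{def:kl}
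The function $\cL$ has the \emph{\KL{} property} at $\bar z$ if there are an open ball $U$ centered at $\bar z$, a number $\eta>0$, and a continuous concave function $\varphi$ on $[0,\eta)$, with $\varphi(0)=0$ and with a continuous positive derivative on $(0,\eta)$, such that
\[
\varphi'(\cL(z)-\cL(\bar z))\dist(0,\partial\cL(z))\ge1
\quad\text{whenever }z\in U\text{ and }0<\cL(z)-\cL(\bar z)<\eta.
\]
It has \emph{exponent} $\theta\in[0,1)$ if $\varphi(t)$ can be taken to be a multiple of $t^{1-\theta}$.
\end{definition}

\begin{theorem}\label{th:main}
Let Assumption \ref{ass} hold, let $0<\alpha<1/(2L)$, and suppose that the PPDG sequence $\{z^k\}$ is bounded. Then every cluster point is critical. If $\cL$ has the \KL{} property at one cluster point $\bar z$, then $\sum_k\|z^{k+1}-z^k\|<\infty$ and $z^k\to\bar z$.
\end{theorem}
\begin{proof}
Set
\[
V_k:=\cL(z^k)+\frac{s_{k-1}^2}{2\alpha},\qquad r_k:=\sqrt{s_k^2+s_{k-1}^2},\qquad c:=\frac1{2\alpha}-L>0.
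\]
We have $\xi_k=0$ and $\|p^k\|\le\alpha Ls_{k-1}\le s_{k-1}/2$. So the last term of \eqref{eq:value} is at most $\frac L2s_k^2+Ls_{k-1}^2$, and Lemma \ref{lem:step} becomes
\begin{equation}\label{eq:descent}
V_k-V_{k+1}\ge cr_k^2,\qquad \|z^{k+1}-z^k\|+\dist(0,\partial\cL(z^k))\le2\gamma r_k.
\end{equation}

Let $\bar z=(\bar x,\bar y)$ be a cluster point. The vectors $g^k$ in \eqref{eq:g} are bounded, and $h^*(y^k)\le h^*(y)+\langle g^k,y^k-y\rangle$ for all $y$. Taking $y=y^1$ shows that $V_k$ is bounded below. Hence $r_k\to0$, and $\bar z$ is critical since $\partial\cL$ has a closed graph. Taking $y=\bar y$ and using lower semicontinuity shows that $h^*(y^k)\to h^*(\bar y)$ along any subsequence tending to $\bar z$. Consequently,
\[
\Delta_k:=V_k-\cL(\bar z)=\big(\cL(z^k)-\cL(\bar z)\big)+\frac{s_{k-1}^2}{2\alpha}\ \downarrow\ 0.
\]
If some $\Delta_k$ vanishes, the sequence is eventually constant by \eqref{eq:descent}. So let all $\Delta_k$ be positive.

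Suppose that $z^k\in U$ and $\Delta_k<\eta$. One of the two summands of $\Delta_k$ is at least $\Delta_k/2$. If it is the first, then the \KL{} inequality gives $2\gamma r_k\varphi'(\Delta_k/2)\ge1$, as $\varphi'$ is nonincreasing. If it is the second, then $r_k\ge\sqrt{\alpha\Delta_k}$. In both cases,
\begin{equation}\label{eq:slope}
r_k\psi'(\Delta_k)\ge1,\qquad\text{where }\psi(t):=4\gamma\varphi(t/2)+2\sqrt{t/\alpha}.
\end{equation}
Since $\psi$ is concave, \eqref{eq:descent} and \eqref{eq:slope} imply
\begin{equation}\label{eq:length}
\|z^{k+1}-z^k\|\le2\gamma r_k^2\psi'(\Delta_k)\le\frac{2\gamma}{c}\big(\psi(\Delta_k)-\psi(\Delta_{k+1})\big).
\end{equation}
Choose $K$ such that $\Delta_K<\eta$ and $\|z^K-\bar z\|+\frac{2\gamma}c\psi(\Delta_K)$ is less than the radius of $U$. Summing \eqref{eq:length} shows inductively that $z^k\in U$ for all $k\ge K$, and that $\sum_{k\ge K}\|z^{k+1}-z^k\|\le\frac{2\gamma}c\psi(\Delta_K)$. Thus the sequence converges, necessarily to $\bar z$.
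\end{proof}

\begin{remark}
Theorem \ref{th:main} contains \cite[Theorem 2.9]{GWX}, as the following comparison shows.
\begin{enumerate}
\item[(i)] In \cite{GWX} the convex hull of $h$ is proper, which makes $h^*$ proper \cite[Theorem 11.1]{RW}. We do not need the further hypothesis that $\inf_x\cL(x,y)>-\infty$ for all $y$.
\item[(ii)] The \KL{} property is assumed there for $\sL(x,y,x',x''):=\cL(x,y)-a\|x-x'\|^2+b\|x-x''\|^2$, with certain $a,b>0$. At points with $x'=x''=x$ we have $\sL=\cL$ and $\partial\sL=\partial\cL\times\{(0,0)\}$. So $\cL$ inherits the property, with the same $\varphi$.
\item[(iii)] The stepsize there must make the constant in \cite[(2.10)]{GWX} positive for some $\delta>0$, and the range $\alpha<1/(3L)$ is proposed. That constant is at most $\frac1{2\alpha}-\frac\delta\alpha-\frac{\alpha L^2}{4\delta}\le\frac1{2\alpha}-L$, so every admissible stepsize is covered.
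\end{enumerate}
Our stepsize bound is sharp. Take $f(x)=x^2/2$ on $\R$, $A=1$, $h$ the indicator of $\{0\}$, and $\alpha=1/2$. Then $z^k=(-1)^k(1,3)$ is a bounded PPDG sequence.
\end{remark}

Rates follow in the usual way \cite{AB}.
\begin{corollary}
In Theorem \ref{th:main}, let $\cL$ have exponent $\theta$ at $\bar z$. Then $\|z^k-\bar z\|$ is $O(\tau^k)$ for some $\tau\in(0,1)$ if $\theta\le1/2$, and is $O(k^{-(1-\theta)/(2\theta-1)})$ if $\theta>1/2$.
\end{corollary}
\begin{proof}
We may increase $\theta$ to $1/2$ if necessary, and assume $\Delta_k>0$. For large $k$, \eqref{eq:descent}--\eqref{eq:length} give $\|z^k-\bar z\|=O(\Delta_k^{1-\theta})$ and $\Delta_k-\Delta_{k+1}\ge c'\Delta_k^{2\theta}$ with $c'>0$. This settles $\theta=1/2$. For $\theta>1/2$, convexity of $t^{1-2\theta}$ gives $\Delta_{k+1}^{1-2\theta}-\Delta_k^{1-2\theta}\ge(2\theta-1)c'$, and we sum over $k$.
\end{proof}
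These are the rates of \cite[Theorem 2.10]{GWX}. Its finite termination case is vacuous: varying $x''$ alone shows that $\sL$ never has exponent $0$ at a critical point.

\section{SPPDG for finite-sum optimization}\label{sec:sto}
In this section, we show that the stochastic theorem of \cite{GWX} needs additional hypotheses, and we prove a corrected statement.

\subsection{The stochastic algorithm}
SPPDG is the iteration \eqref{eq:alg} with a random estimator $G^k$ of $\nabla f(x^k)$. Let $\mathcal F_k$ be the history of the first $k$ iterations and $\E_k:=\E[\,\cdot\mid\mathcal F_k]$.

\begin{definition}[\cite{DTLDS,GWX}]\label{def:vr}
The estimator is \emph{variance reduced} if there are constants $\sigma_1,\sigma_\Lambda>0$, $\rho\in(0,1]$ and finite $\mathcal F_k$-measurable variables $\Lambda_k\ge0$ such that, for $k\ge1$,
\begin{align}
\E_k\xi_k^2&\le\Lambda_k+\sigma_1(\E_ks_k^2+s_{k-1}^2)<\infty,\label{eq:vr1}\\
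\E_k\Lambda_{k+1}&\le(1-\rho)\Lambda_k+\sigma_\Lambda(\E_ks_k^2+s_{k-1}^2).\label{eq:vr2}
\end{align}
\end{definition}
The definition in \cite{GWX} also includes a first-moment analogue of \eqref{eq:vr1} and a limit condition on the variables $\Lambda_k$. All of its requirements hold, with $\Lambda_k=0$ and any $\sigma_\Lambda,\rho$, as soon as
\begin{equation}\label{eq:relative}
\E_k\xi_k^2\le\sigma_1\E_ks_k^2\quad\text{and}\quad\E_k\xi_k\le\sqrt{\sigma_1}\,\E_ks_k.
\end{equation}

Theorem 3.12 of \cite{GWX} asserts that, for every estimator satisfying that definition, almost surely bounded iterates have finite expected length and converge almost surely. It assumes that the $f_i$ are $L$-smooth, $A$ is surjective, the convex hull of $h$ is proper, $\inf_x\cL(x,y)>-\infty$ for all $y$, and that
\[
\sL_s:=\cL(x,y)-a\|x-x'\|^2+b\|x-x''\|^2+b'\|x''-x'''\|^2,
\]
with certain $a,b,b'>0$, is a \KL{} function with an exponent $\theta<1$. Every stepsize below a threshold depending on $L,\sigma_1,\sigma_\Lambda,\rho$ is admitted \cite[Remark 3.6]{GWX}.

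We shall use the two-sided \L{}ojasiewicz inequality for a function $F$ at a point $\bar z$, namely
\begin{equation}\label{eq:loj}
|F(z)-F(\bar z)|^\theta\le C\dist(0,\partial F(z))\quad\text{for some $C$ and all $z$ near $\bar z$.}
\end{equation}
It implies the \KL{} property with exponent $\theta$. A continuous semialgebraic function, with its limiting subdifferential, satisfies \eqref{eq:loj} at each point for some $\theta\in[1/2,1)$ \cite[Theorem 3.1]{BDL}. At a noncritical point, \eqref{eq:loj} is automatic whenever $F$ is continuous and $\partial F$ has a closed graph.

\subsection{A counterexample}
The example has two curves that meet at a critical point. Gradient steps approach the point along one curve and leave it along the other. The curves are so close that occasional jumps between them cost very little variance.

\begin{proposition}\label{prop:counter}
There is $L>0$ such that, for all $\alpha,\sigma_1>0$, some semialgebraic problem with $N=1$ and some estimator satisfying \eqref{eq:relative} have the following properties.
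\begin{enumerate}
\item[(i)] Assumption \ref{ass} holds, $h$ is finite and convex, and $\inf_x\cL(x,y)>-\infty$ for all $y$. Both $\cL$ and $\sL_s$ satisfy \eqref{eq:loj} everywhere, with a single $\theta\in[1/2,1)$.
\item[(ii)] The iterates are bounded by a deterministic constant.
\item[(iii)] With probability at least $1/2$, the sequence $\{x^k\}$ has infinite length and does not converge.
\end{enumerate}
In particular, both conclusions of \cite[Theorem 3.12]{GWX} fail.
\end{proposition}
\begin{proof}
\emph{The problem.} Fix a $C^2$ semialgebraic function $\chi$ equal to $1$ on $[-\frac12,\frac12]^2$ and to $0$ outside $[-\frac34,\frac34]^2$. For an integer $m\ge2$ and $x=(u,v,w,\zeta)\in\R^4$, let
\[
F(u,v):=\chi(u,v)\big(v^2-2\max\{v-u^m,0\}^2-u^{2m}\big),
\]
and take $f(x)=F(u,v)+\zeta^2/2$, $Ax=\zeta$ and $h(\zeta)=\zeta^2/2$. On $|u|\le3/4$, the function $u^m$ and its first two derivatives are bounded uniformly in $m$. Hence $L$ can be chosen independently of $m$. Also $\inf_x\cL(x,y)=\min F-y^2$.

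Cover the support of $F$ by finitely many open sets on which \eqref{eq:loj} holds. All critical points in one such set have the value $F(\bar z)$ of its center. So the largest of the exponents works for $F$ at every point. After an invertible linear change of variables, each of $\cL$ and $\sL_s$ is $F(u,v)$ plus a quadratic form in the other variables. Quadratic forms satisfy \eqref{eq:loj} with exponent $1/2$, and $|s+t|^\theta\le|s|^\theta+|t|^\theta$. This proves (i).

\emph{The estimator.} For $0<u\le1/4$, put $\delta=\delta(u):=2\alpha mu^{2m-1}$. Direct differentiation gives
\[
\alpha\nabla F=(\delta,0)\ \text{ on the upper curve }v=2u^m,\qquad
\alpha\nabla F=(-\delta,0)\ \text{ on the lower curve }v=0.
\]
Take $m$ so large that $(1+\delta/u)^{2m}\le2$ on $(0,1/4]$ and
\begin{equation}\label{eq:m}
4m^216^{1-m}+\frac8{\alpha m}\le\frac{\alpha^2\sigma_1}2.
\end{equation}
By \eqref{eq:x}, prescribing $G^k$ is the same as prescribing $x^{k+1}$. We keep $\zeta=y=0$, which is consistent with \eqref{eq:y}, and start on the upper curve at $u=1/4$, $w=0$. As long as $u\le1/4$, the rules are these.
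\begin{itemize}
\item The coordinate $u$ takes its exact gradient step: $u'=u-\delta$ on the upper curve and $u'=u+\delta$ on the lower one. Note that $0<u'\le2u$.
\item The value $v'$ puts the new point on the same curve or, if a \emph{switch} occurs, on the other curve. When permitted, a switch occurs with probability $1-\min\{u/u',u'/u\}^2\le2\delta/u$.
\item Time is divided into cycles $n=1,2,\dots$, and $a_n:=1/(64n)$. In cycle $n$, a switch from the upper curve is permitted when $u\le a_n$, and a switch from the lower curve when $u\ge2a_n$. The latter starts cycle $n+1$.
\item We set $w^k:=\alpha\sqrt{\sigma_1/2}\,\sin S_k$, where $S_k$ is the distance traveled by $u$ in the first $k$ steps.
\end{itemize}
If $u$ ever exceeds $1/4$, we say that the run \emph{escapes}, and we use exact gradients from then on. As $F$ has compact support and bounded gradient, (ii) follows.

Before escape, the error lies in the coordinates $v$ and $w$ only. Without a switch, $|v'-v|\le2mu^{m-1}\delta$. With a switch, $|v'-v|^2\le8u^{2m}$. By \eqref{eq:m},
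\[
\alpha^2\E_k\xi_k^2\le4m^216^{1-m}\delta^2+\frac{2\delta}u\cdot8u^{2m}+\frac{\alpha^2\sigma_1}2\delta^2\le\alpha^2\sigma_1\delta^2.
\]
Since $s_k\ge\delta$, both inequalities in \eqref{eq:relative} hold.

\emph{Divergence.} While switches are permitted, the probabilities of not switching telescope: a passage from $u=u_1$ to $u=u_2$ is free of switches with probability $\min\{u_1/u_2,u_2/u_1\}^2$. Without a switch, $u$ would tend to $0$ on the upper curve. So that curve is left almost surely, at some $u\le a_n$. On the lower curve $u$ increases, and switches become permitted at some $u\le4a_n$. To escape, the run must then pass $1/8$ without a switch, which has probability at most $(32a_n)^2=1/(4n^2)$. The total probability of escape is thus at most $\pi^2/24<1/2$.

Almost every run that does not escape completes all cycles, and cycle $n$ adds at least $a_n$ to $S_k$. Hence $S_k\to\infty$, with increments at most $1/4$. It follows that $w^k$ does not converge, which proves (iii).
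\end{proof}
The estimator above is artificial. It refutes the theorem for the class of estimators in its statement, but says nothing against a specific one such as SAGA.

\subsection{Two auxiliary lemmas}
We first restate Lemma \ref{lem:step} as a descent relation with small noise. Let $D_k:=\frac14\|\nabla f(x^k)+A^Ty^k\|^2$.

\begin{lemma}\label{lem:noise}
Let Assumption \ref{ass} hold, let the estimator be variance reduced, and let $\alpha\le\min\{1,\frac1{2L},\frac1{2\sqrt{\sigma_1}}\}$. There are finite random variables $R_k,\lambda_k\ge0$, with $\lambda_k$ being $\mathcal F_k$-measurable, such that for $k\ge1$,
\begin{gather}
\big(\cL(z^{k+1})-\cL(z^k)\big)/\alpha\le-D_k+R_k,\label{eq:n1}\\
\E_kR_k\le C_0\alpha(D_k+\lambda_k),\qquad \E_k\lambda_{k+1}\le(1-\rho/2)\lambda_k+C_0\alpha(D_k+\lambda_k),\label{eq:n2}\\
\E_k\|z^{k+1}-z^k\|+\dist(0,\partial\cL(z^k))\le C_0\gamma\sqrt{D_k+\lambda_k}.\label{eq:n3}
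\end{gather}
The constant $C_0$ depends only on $L,\sigma_1,\sigma_\Lambda,\rho$.
\end{lemma}
\begin{proof}
Let $K:=2(\sigma_1+\sigma_\Lambda)$ and $m_k:=\Lambda_k+\frac\rho2\xi_{k-1}^2+Ks_{k-1}^2$. Definition \ref{def:vr} gives
\[
\E_k\xi_k^2\le m_k+\sigma_1\E_ks_k^2,\qquad \E_km_{k+1}\le(1-\rho/2)m_k+2K\E_ks_k^2.
\]
By \eqref{eq:x}, $s_k^2\le2\alpha^2(4D_k+\xi_k^2)$. Since $4\alpha^2\sigma_1\le1$, it follows that $\E_ks_k^2\le4\alpha^2(4D_k+m_k)$.

Next, $\|p^k\|/\alpha\le Q:=Ls_{k-1}+\xi_{k-1}+\xi_k$. Put $S:=s_k/\alpha$, so that $D_k\le(S^2+Q^2)/2$. By \eqref{eq:value}, the left side of \eqref{eq:n1} is at most
\[
-\tfrac34S^2+2QS+Q^2\le-\tfrac12S^2+5Q^2\le-D_k+6Q^2.
\]
Take $R_k:=6Q^2$ and $\lambda_k:=m_k/\alpha$. Then $R_k\le C\alpha(\lambda_k+\lambda_{k+1})$, with $C$ depending only on $L,K,\rho$. The bounds of the first paragraph now give \eqref{eq:n2}. Together with \eqref{eq:size} and Jensen's inequality, they also give \eqref{eq:n3}.
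\end{proof}

A random sequence of values can cross a critical level many times, so we need a potential defined on both sides of the level. For $\beta\in(0,1)$, $t\in\R$ and $\lambda\ge0$, let
\[
P(t):=\sgn(t)|t|^\beta,\qquad H_t(\lambda):=(|t|+\lambda)^\beta-|t|^\beta,\qquad W(t,\lambda):=2P(t)+H_t(\lambda).
\]

\begin{lemma}\label{lem:W}
The function $W$ is increasing in $t$. For each $\varrho\in(0,1)$ there are $\epsilon,\kappa>0$, depending only on $\beta$ and $\varrho$, with the following property. If $t\in\R$, $D,\lambda\ge0$, and the random variables $R,\lambda'\ge0$ satisfy $\E R\le\epsilon(D+\lambda)$ and $\E\lambda'\le\varrho\lambda+\epsilon(D+\lambda)$, then
\[
\E\,W(t-D+R,\lambda')\le W(t,\lambda)-\kappa H_t(D+\lambda).
\]
\end{lemma}
\begin{proof}
The function $H_t$ is increasing and concave with $H_t(0)=0$, hence subadditive. Also $H_t(as)=a^\beta H_{t/a}(s)\le a^\beta H_t(s)$ for $0<a\le1$. For some $B=B(\beta)$ and all real $t,s$,
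\[
H_t(|s|)\le|P(t+s)-P(t)|\le BH_t(|s|).
\]
The lower bound follows by integrating $P'$. For the upper bound, homogeneity reduces to $|s|=1$, where the ratio $|P(t+s)-P(t)|/H_t(1)$ is continuous and tends to $1$ as $|t|\to\infty$.

For $t\ne0$ we have $P'\le\partial_tW\le3P'$, so $W$ is increasing in $t$. Moreover, $W(t-D+R,\lambda')-W(t,\lambda')$ is at most $-H_t(D-R)$ if $R\le D$, and at most $3BH_t(R)$ if $R>D$. In both cases it is at most $-H_t(D)+(3B+1)H_t(R)$. By Jensen's inequality,
\[
\E H_t(R)\le\epsilon^\beta H_t(D+\lambda),\qquad \E H_t(\lambda')\le\varrho^\beta H_t(\lambda)+\epsilon^\beta H_t(D+\lambda)
\]
for $\epsilon\le1$. Adding these estimates and using subadditivity proves the claim with $\kappa=1-\varrho^\beta-(3B+2)\epsilon^\beta$, which is positive for small $\epsilon$.
\end{proof}

\subsection{Almost sure convergence}
\begin{theorem}\label{th:sto}
Let Assumption \ref{ass} hold, let $h^*$ be finite everywhere, and let the estimator be variance reduced. Suppose that $\cL$ satisfies \eqref{eq:loj} at every critical point with an exponent $\theta\in[1/2,1)$. There is $\bar\alpha>0$, depending only on $L,\sigma_1,\sigma_\Lambda,\rho,\theta$, such that the following hold for $0<\alpha\le\bar\alpha$.
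\begin{enumerate}
\item[(i)] Almost surely on the event that $\{z^k\}$ is bounded, this sequence has finite length and converges to a critical point of $\cL$.
\item[(ii)] If $\{z^k\}$ is bounded by a deterministic constant and $\E\Lambda_1<\infty$, then $\sum_k\E\|z^{k+1}-z^k\|<\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:W} with $\beta=1-\theta$ and $\varrho=1-\rho/2$. Choose $\bar\alpha$ admissible in Lemma \ref{lem:noise} with $C_0\bar\alpha\le\epsilon$. Fix a closed ball $\mathcal B$. Since $\cL$ is continuous, compactness provides a finite set $\Gamma\subset\R$ and a constant $C_1$ with
\begin{equation}\label{eq:levels}
\min_{\ell\in\Gamma}|\cL(z)-\ell|^\theta\le C_1\dist(0,\partial\cL(z))\quad\text{for all }z\in\mathcal B.
\end{equation}
Put $t_k^\ell:=(\cL(z^k)-\ell)/\alpha$, and take a constant $T$ such that $|t_k^\ell|+D_k\le T$ whenever $z^k\in\mathcal B$ and $\ell\in\Gamma$. Define
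\[
Z_k:=\sum_{\ell\in\Gamma}\Big(W\big(\max\{t_k^\ell,-T\},\lambda_k\big)+2T^\beta\Big)\ge0,\qquad e_k:=\min\{1,D_k+\lambda_k\}.
\]
Suppose that $z^k\in\mathcal B$. Then $\max\{t_{k+1}^\ell,-T\}\le t_k^\ell-D_k+R_k$ by \eqref{eq:n1}. So \eqref{eq:n2} and Lemma \ref{lem:W} give
\[
\E_kZ_{k+1}\le Z_k-\kappa\sum_{\ell\in\Gamma}H_{t_k^\ell}(e_k).
\]
By \eqref{eq:levels}, \eqref{eq:n3} and $|t_k^\ell|\le T$, one of the numbers $t=t_k^\ell$ satisfies $|t|^\theta\le C_2\sqrt{e_k}$, with $C_2$ deterministic. For this $t$ and $e_k>0$,
\[
H_t(e_k)\ge\frac{\beta e_k}{|t|^\theta+e_k^\theta}\ge\frac{\beta\sqrt{e_k}}{C_2+1}.
\]
Let $\nu:=\inf\{k\ge1:z^k\notin\mathcal B\}$. By \eqref{eq:n3}, $\E_k\min\{1,\|z^{k+1}-z^k\|\}$ is at most a constant times $\sqrt{e_k}$. Summing the inequalities for $Z_k$ up to $\nu$ therefore yields
\begin{equation}\label{eq:final}
\E_1\sum_{1\le k<\nu}\Big(\sqrt{e_k}+\min\{1,\|z^{k+1}-z^k\|\}\Big)\le C_3Z_1<\infty.
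\end{equation}
Almost surely on $\{\nu=\infty\}$, the length is thus finite and $e_k\to0$, so the limit is critical by \eqref{eq:n3}. Exhausting the space by countably many balls proves (i).

In case (ii), choose $\mathcal B$ so that $\nu=\infty$. The steps are uniformly bounded, and so is $\xi_0$ by \eqref{eq:x}. Hence $\E Z_1<\infty$, and it remains to take expectations in \eqref{eq:final}.
\end{proof}

\begin{remark}
Finiteness of $h^*$ follows from the hypothesis $\inf_x\cL(x,y)>-\infty$ of \cite{GWX}. Theorem \ref{th:sto} asks for more than \cite[Theorem 3.12]{GWX} in three respects: the stepsize bound depends on $\theta$, the \L{}ojasiewicz inequality is two-sided, and part (ii) needs a deterministic bound and an integrable $\Lambda_1$. Proposition \ref{prop:counter} shows that the first change is unavoidable even after the other two are made. We make no claim about the expected rates of \cite[Theorem 3.13]{GWX}.
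\end{remark}

\section{Conclusion}
The identity \eqref{eq:g} and the monotonicity of $\partial h^*$ reduce the convergence of PPDG to one descent inequality and one application of the \KL{} property, for the sharp range $\alpha<1/(2L)$. For SPPDG with general variance reduced estimators, no stepsize bound independent of the \L{}ojasiewicz exponent guarantees convergence, while a bound depending on the exponent does under \eqref{eq:loj}. We leave open whether this dependence can be removed for particular estimators such as SAGA.

\end{document}
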